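# Sharp smoothness thresholds for random matrix universality in quantum operator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion method computes a Green's function from $n$ Lanczos coefficients and a model for the remainder, the level-$n$ Green's function $G_n$. Lunt, Kriecherbauer, McLaughlin and von Keyserlingk proved that $G_n$ approaches the Wigner semicircle law when the logarithm of the spectral function is analytic, with regular growth, in a cone around the real axis. We determine how far this hypothesis can be weakened. We consider spectral functions $e^f\Phi_0$, where $f$ is bounded and $\Phi_0$ belongs to their class, has no low-frequency power law, and decays at least exponentially at a regular rate.

Suppose $\Phi_0$ decays exponentially, as expected for chaotic systems above one dimension. Let $f$ range over the bounded analytic functions on $|\operatorname{Im}\omega|<\gamma(|\operatorname{Re}\omega|)$, for a doubling width $\gamma$. Then the semicircle law always holds on the real axis if and only if $\gamma(\omega)/\log\log\omega\to\infty$. The leading growth law for the Lanczos coefficients and the Lanczos formula for diffusion constants always hold if and only if $\gamma\to\infty$. In particular, all three can fail for an entire spectral function without zeros. For the decay expected in one dimension, we find that the sharp Hölder thresholds for these three statements are $1$, $0$ and $1/2$. We also show that the semicircle law can fail while sine kernel universality holds, and that it fails for quasi-local operators of the clean two-dimensional Ising model.

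## I. Introduction

The Lanczos algorithm turns the Heisenberg evolution of an operator into a hopping problem on a half-line, with hopping strengths $b_1,b_2,\dots$. In an interacting system only the first few dozen can be computed. The rest of the chain enters through a single function $G_n(\omega)$, and the recursion method [2] replaces it by a model.

Ref. [1] justified the simplest model by proving that, after rescaling by a bandwidth $\beta_n\approx2b_n$, the function $G_n$ converges to the Green's function of the semicircle law. The convergence holds on the real frequency axis, which is where it is needed to reconstruct a spectral function. At zero frequency it gives a formula for diffusion constants.

The proof assumes that the logarithm of the spectral function $\Phi$ is analytic in a *cone*, a region whose width grows linearly with frequency. Exponential decay of correlations in time only provides analyticity of $\Phi$ in a strip. The authors of Ref. [1] suggest that a few derivatives should be enough at leading order. They also ask whether the techniques that prove random matrix universality from mere local continuity [9] could be adapted.

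In this paper we multiply a spectral function covered by Ref. [1] by a bounded factor $e^f$, and find exactly how smooth $f$ must be. The cone can be narrowed a great deal. However, when the Lanczos coefficients grow linearly, no number of bounded derivatives and no strip is enough. The threshold width for the semicircle law is then $\log\log\omega$.

### A. Relation to previous work

The formula for diffusion constants also appears in Ref. [4]. Ref. [5] studies its rate of convergence, assuming that it converges. Ref. [6] extends the Riemann-Hilbert approach to gapped spectra while keeping the usual regularity hypotheses. The general theory of exponential weights [7, 8] does not need analyticity, but it imposes monotonicity or convexity conditions on the potential that our perturbations violate. Ref. [7] does allow a factor tending to one at infinity in the leading growth law.

For a fixed weight on an interval or a circle, it is classical that pointwise asymptotics hold under a Dini-Lipschitz condition [10] and can fail for rough weights [11]. Our logarithm has the same origin, and like Ref. [11] we build counterexamples along a sparse sequence of degrees. Ref. [12] studies circular ensembles whose potential oscillates on the scale of the level spacing. The difference here is that the obstruction occurs for a single entire weight. To our knowledge the thresholds below are new.

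Our positive results use the $\bar\partial$ method of McLaughlin and Miller [13], as Ref. [1] proposed, with pseudoanalytic extensions in the sense of Dyn'kin [14]. The idea of replacing local parametrices by a priori $L^2$ bounds appears in Ref. [15]. We take the asymptotics of the unperturbed problem from Ref. [1].

## II. Synopsis

### A. Three statements and their thresholds

Write $\Phi=2\pi e^{-Q+f}$, where $Q$ satisfies the assumptions of Ref. [1] and $f$ is bounded. We test three conclusions of that work: the growth law $b_n\sim\beta_n/2$, the formula for $\Phi(0)$, and the semicircle law on the real axis.

Table I summarizes the main cases. Each condition is necessary and sufficient for the statement to hold for *every* $f$ in the class. The precise assumptions are in Sec. IV. The two chaotic cases are those predicted by the operator growth hypothesis [3], and $A\gg B$ means $A/B\to\infty$.

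| Dynamical class | Class of $f$ | Growth law | Formula for $\Phi(0)$ | Semicircle law |
|---|---|---|---|---|
| Chaotic, $d>1$: $Q'\asymp1$ | analytic, width $\gamma$ | $\gamma\gg1$ | $\gamma\gg1$ | $\gamma\gg\log\log\omega$ |
| | Hölder $C^s$ | no $s$ | no $s$ | no $s$ |
| Chaotic, $d=1$: $Q'\asymp\log\omega$ | analytic, width $\gamma$ | $\gamma\gg1/\log\omega$ | $\gamma\gg1/\log\omega$ | $\gamma\gg(\log\log\omega)/\log\omega$ |
| | Hölder $C^s$ | $s>0$ | $s>1/2$ | $s>1$ |
| Gaussian tail: $Q'\asymp\omega$ | analytic, width $\gamma$ | $\gamma\gg1/\omega$ | $\gamma\gg1/\omega$ | $\gamma\gg(\log\log\omega)/\omega$ |
| | Hölder $C^s$ | $s>0$ | $s>0$ | $s>0$ |

*Table I. Sharp regularity thresholds.*

### B. Why linear growth is special

The following picture motivates the proofs. At a frequency $\omega\asymp\beta_n$, the $n$th orthogonal polynomial oscillates with a wavelength of order $1/Q'(\omega)$. A ripple in $f$ that matches these oscillations acts as a Bragg mirror near site $n$ of the chain. If $b_n$ grows sublinearly, the wavelength shrinks to zero, so a smooth $f$ has almost no resonant component. If $b_n$ grows linearly, the wavelength stays of order one, and even an entire function can resonate.

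Analyticity in a width $\gamma$ limits the ripple's amplitude to $e^{-c\gamma Q'}$, where $c$ becomes arbitrarily small near the band edge. The ripple affects $G_n(\omega+i0)$ through a Cauchy kernel, so about $\log n$ dyadic scales add up. The requirement $e^{-c\gamma Q'}\log n\to0$ produces the double logarithm.

### C. Future directions

We do not treat low-frequency power laws, the Airy region, or unbounded $f$. Our sharp examples are spectral functions, and we do not derive them from local Hamiltonians. Sec. VI gives a lattice example with a quasi-local operator. It remains open whether the semicircle law fails for a strictly local operator of that model.

### D. Reader's guide

Secs. III and IV fix notation and assumptions, and Sec. V states the thresholds. Sec. VI depends only on Sec. III. The Supplemental Material proves sufficiency in Sec. S3 and necessity in Sec. S4.

## III. Background

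Let $\Phi(\omega)=\int e^{-i\omega t}C(t)\,dt$ be an even spectral function, and let $p_n$ be the orthonormal polynomials for the weight $\Phi/2\pi$. They satisfy $b_np_n=\omega p_{n-1}-b_{n-1}p_{n-2}$. The Green's function $G_n$ of the chain restricted to sites $n,n+1,\dots$ is the Stieltjes transform of an even probability measure with second moment $b_{n+1}^2$. It obeys the standard identities
$$G_{n-1}=\frac1{\omega-b_n^2G_n},\qquad b_nG_n=\frac{C_n}{C_{n-1}},\qquad C_n(\omega)=\int\frac{p_n(u)\Phi(u)}{\omega-u}\frac{du}{2\pi},\tag{1}$$
and, on the real axis,
$$\Phi(\omega)=\frac{2\,|\operatorname{Im}G_n(\omega+i0)|}{|p_n(\omega)-b_nG_n(\omega+i0)\,p_{n-1}(\omega)|^2}.\tag{2}$$

The bandwidth $\beta_n$ and the Coulomb gas density $\sigma_n$ of a potential $Q$ are given by
$$\frac1\pi\int_0^{\beta_n}\frac{uQ'(u)\,du}{\sqrt{\beta_n^2-u^2}}=n,\qquad \sigma_n(\omega)=\frac{\sqrt{\beta_n^2-\omega^2}}{\pi^2}\int_0^{\beta_n}\frac{uQ'(u)-\omega Q'(\omega)}{u^2-\omega^2}\frac{du}{\sqrt{\beta_n^2-u^2}}.\tag{3}$$

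Put $\xi(z)=z-\sqrt{z-1}\sqrt{z+1}$, and write $\xi(x)=x-i\sqrt{1-x^2}$ for its upper boundary value on $(-1,1)$. We study the following statements.

- **(U1) Growth law.** $2b_n/\beta_n\to1$.
- **(U2) Transport formula.** $2/[b_np_n(0)^2]\to\Phi(0)$ along even $n$.
- **(U3) Semicircle law.** $\beta_nG_n(\beta_nx+i0)\to2\xi(x)$, uniformly on compact subsets of $(0,1)$.

For a current operator, $\Phi(0)$ is proportional to the diffusion constant. For even $n$, Eq. (2) gives
$$\frac2{b_np_n(0)^2}=\frac{\Phi(0)}{|b_nG_n(i0)|},\tag{4}$$
so (U2) is the semicircle law at zero frequency.

Our potentials satisfy $\beta_{n+1}/\beta_n\to1$. Hence, if $\beta_nG_n(\beta_nz)\to2\xi(z)$ off the real axis, the recursion in Eq. (1) gives (U1). In particular (U3) implies (U1), because it forces the rescaled measures to converge weakly to the semicircle. It follows that (U3) also implies $|b_nG_n(\beta_nx+i0)|\to1$ locally uniformly.

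## IV. Assumptions on the spectral function

Throughout Secs. IV and V we take $\Phi=2\pi e^{-Q+f}$, and $\beta_n$ and $\sigma_n$ refer to $Q$ alone.

**Definition 1 (Admissible potentials).** We require $Q$ to be in the class CVSLF of Ref. [1]. That is, $Q$ is even and real on $\mathbb R$, eventually has $Q'>0$, and is analytic in the union of a disk about $0$ and a double cone about $\mathbb R$. As $z\to\infty$ in the cone,
$$\frac{zQ''(z)}{Q'(z)}\to p-1,\qquad \Big[\frac{zQ'(z)}{Q(z)}-p\Big]\log z\to q.$$
We call $Q$ *admissible* if either $p>1$, or $p=1$, $q\ge0$ and $Q'(\omega)\asymp\log^q\omega$.

**Definition 2 (Perturbations).** A *width* is a continuous function on $[0,\infty)$ with $0<\gamma(\omega)\le1+\omega/4$, such that $\gamma(\omega')\asymp\gamma(\omega)$ whenever $\omega\le\omega'\le2\omega$. We use two classes of even functions that are real on $\mathbb R$.

- $\mathcal A_\gamma$ contains those that are bounded and analytic on $|\operatorname{Im}\omega|<\gamma(|\operatorname{Re}\omega|)$.
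- $C^s$, for $s=k+\varsigma$ with $k\ge0$ an integer and $0<\varsigma\le1$, contains those with $f,\dots,f^{(k)}$ bounded and $f^{(k)}$ uniformly $\varsigma$-Hölder.

For $f=0$, Ref. [1] proves (U1)–(U3).

## V. Sharp thresholds for universality

**Theorem 1 (Width of analyticity).** *Let $Q$ be admissible and let $\gamma$ be a width.*

*(a) Statement (U1) holds for every $f\in\mathcal A_\gamma$ if and only if $\gamma(\omega)Q'(\omega)\to\infty$. The same is true of (U2).*

*(b) Statement (U3) holds for every $f\in\mathcal A_\gamma$ if and only if*
$$\boxed{\ \frac{\gamma(\omega)\,Q'(\omega)}{\log\log\omega}\to\infty.\ }$$

**Theorem 2 (Finite smoothness).** *Let $Q$ be admissible and $s>0$. If $p>1$, then (U1)–(U3) hold for every $f\in C^s$. If $p=1$, then:*

*(a) (U1) holds for every $f\in C^s$ if and only if $q>0$.*

*(b) (U2) holds for every $f\in C^s$ if and only if $q>0$ and $s(1+q)>1$.*

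*(c) (U3) holds for every $f\in C^s$ if and only if $sq>1$.*

For linear growth, the counterexamples have further properties.

**Theorem 3 (Examples with exponential decay).** *Let $Q$ be admissible with $Q'(\omega)\to\pi/(2\alpha)$, so that $\beta_n\sim2\alpha n$. Each of the following occurs for some even entire function $f$ that is real and arbitrarily small on $\mathbb R$.*

*(a) $f$ is bounded on every horizontal strip, but neither $b_n/n$ nor the sequence in (U2) converges. Hence (U3) fails as well.*

*(b) $f\to0$ in every horizontal strip, $b_n\sim\alpha n$, and sine kernel universality holds at $\omega=\beta_nx$ for $0<x<1$, but (U3) fails.*

*(c) On $\mathbb R$, $f$ is Lipschitz and tends to zero, and $b_n\sim\alpha n$, but the sequence in (U2) does not converge.*

**Example 1.** Take $Q'=\operatorname{erf}$, one of the potentials listed in Ref. [1]. The spectral function in part (a) is then entire, has no zeros, and is comparable to $e^{-|\omega|}$ on $\mathbb R$. It decays exponentially in every horizontal strip, so $C(t)$ decays faster than any exponential. All three statements nevertheless fail.

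These examples lie outside the class of Ref. [1], so they do not contradict its theorems. Part (b) shows that universality of $G_n$ on the real axis does not follow from universality of eigenvalue correlations. Part (c) shows that the convergence assumed in Ref. [5] does not follow from $b_n\sim\alpha n$ and $0<\Phi(0)<\infty$ alone.

## VI. Failure of universality in a clean lattice model

One cannot presently verify Definition 1 for an interacting lattice model. The obstruction can still be detected there by counting oscillations.

Let $O$ be a local Hermitian operator of a lattice spin model with bounded, finite-range interactions, at infinite temperature. Say that an operator *obeys the semicircle law* if its own Lanczos data satisfy $b_nG_n(2b_nx+i0)\to\xi(x)$ in $L^\infty$ on compact subsets of $(0,1)$.

**Theorem 4.** *Suppose $\tau>0$ and the Lanczos coefficients of $O$ satisfy $\limsup b_n/n>4\pi/\tau$. Then $O+aO(\tau)$ obeys the semicircle law for at most one $a\in[-\frac13,\frac13]$.*

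*Proof.* The spectral measure of $O+aO(\tau)$ is that of $O$ multiplied by $M_a=|1+ae^{i\omega\tau}|^2$. Monic orthogonal polynomials minimize the norm, and $b_n$ is a ratio of consecutive norms. The new coefficients therefore satisfy $b_n/2\le\tilde b_n\le2b_n$.

Suppose the law holds for $a$. By Eq. (2), almost everywhere on $[b_n/4,3b_n/4]$,
$$M_a\Phi=[1+o(1)]\,\frac2{\tilde b_n}\,\frac{\sqrt{1-\omega^2/4\tilde b_n^2}}{\tilde p_n^2-(\omega/\tilde b_n)\tilde p_n\tilde p_{n-1}+\tilde p_{n-1}^2},$$
where $\Phi$ is the absolutely continuous density of $O$. The denominator is an even polynomial of degree at most $2n$, positive on this interval.

If the law also holds for $a'\neq a$, then $(M_a/M_{a'})^2$ is approximated uniformly on the interval by a rational function of $\omega^2$ of degree at most $2n+1$. But $(M_a/M_{a'})^2$ alternates between two distinct values at the multiples of $\pi/\tau$. The rational function must cross their mean at least $\tau b_n/2\pi-2$ times. Hence $\tau b_n/2\pi-2\le2n+1$ for all large $n$, a contradiction. ∎

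For $H=\sum_{\langle ij\rangle}Z_iZ_j+\sum_iX_i$ on the square lattice and $O=Z_0$, Cao, building on work of Bouch, showed that the moments satisfy $\mu_{2n}\ge(cn)^{2n}$ for infinitely many $n$ [17]. Since $\mu_{2n}\le(2\max_{j\le n}b_j)^{2n}$, we have $\limsup b_n/n>0$. Theorem 4 thus applies to the quasi-local operators $Z_0+aZ_0(\tau)$ for all large $\tau$.

---

# Supplemental Material

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$.

## S1. The unperturbed problem

### A. Riemann-Hilbert formulation

Set $\omega=\beta_nz$ and
$$W_0(x)=e^{-Q(\beta_nx)},\qquad m(x)=e^{f(\beta_nx)},\qquad W=mW_0.$$
Let $P_j$ be the monic orthogonal polynomials for $W$ and $\eta_j$ their squared norms, so that $\eta_n/\eta_{n-1}=b_n^2/\beta_n^2$.

Let $\psi_n(x)=\beta_n\sigma_n(\beta_nx)/n$ and $g(z)=\int_{-1}^1\log(z-x)\psi_n(x)\,dx$. Let $l$ be the Lagrange multiplier, for which $e^{n(g_++g_--l)}W_0=1$ on $[-1,1]$. Write $\mathcal C[h](z)=\frac1{2\pi i}\int\frac{h(x)\,dx}{x-z}$, $c_n=-2\pi i/\eta_{n-1}$ and $\sigma_3=\operatorname{diag}(1,-1)$. The normalized Fokas-Its-Kitaev matrix [18] is
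$$T=e^{-nl\sigma_3/2}\begin{pmatrix}P_n&\mathcal C[P_nW]\\c_nP_{n-1}&c_n\mathcal C[P_{n-1}W]\end{pmatrix}e^{-n(g-l/2)\sigma_3}.$$
It has determinant one and tends to $I$ at infinity. On $(-1,1)$,
$$T_+=T_-\begin{pmatrix}E&m\\0&E^{-1}\end{pmatrix},\qquad E(x)=\exp\Big(-2\pi in\int_x^1\psi_n\Big).\tag{S1}$$
Note that $E(-x)=\overline{E(x)}$. Eq. (1) gives
$$\beta_nG_n(\beta_nz)=\frac{2\pi}{i\kappa_n}\frac{T_{12}(z)}{T_{22}(z)},\qquad\kappa_n=e^{-nl}\eta_n.\tag{S2}$$

We also use the vector $\mathbf v=\sqrt{W_0}\,(e^{-nl/2}P_n,\ e^{nl/2}c_nP_{n-1})^{\mathsf T}$. On $(-1,1)$ the first column of $T_+$ is $E^{1/2}\mathbf v$. An index $0$ marks quantities with $f=0$.

### B. Quoted results

We use two results from Ref. [1], taken from its Lemmas S1 and S3 and its Secs. S2–S4 with $\rho=0$.

**(Q1)** The ratio $\beta_nQ'(\beta_n)/n$ tends to a positive constant depending only on $p$, equal to $\pi$ when $p=1$. As $\beta\to\infty$, $Q'(\beta z)/Q'(\beta)\to z^{p-1}$ locally uniformly in the right half of the cone. Consequently $\beta_{n+1}/\beta_n\to1$ and $\log\beta_n\asymp\log n$.

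**(Q2)** For $f=0$ we have $\kappa_n\to\pi$ and $2b_n/\beta_n\to1$. Define
$$N=\frac1{\sqrt{1-\xi^2}}\begin{pmatrix}1&i\xi\\-i\xi&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
so that $N_+=N_-J$ on $(-1,1)$. Then $T_0\to N$ locally uniformly off $\mathbb R$. For each $\delta>0$, $T_0$ is uniformly bounded on $|z|\le1-\delta$, and uniformly on $[-1+\delta,1-\delta]$,
$$T_{0+}=[I+o(1)]\,N_+\begin{pmatrix}1&0\\E&1\end{pmatrix}.$$

Put $\varphi_j=(\pi W_0/\eta_j^0)^{1/2}P_j^0$. Then $\mathbf v_0=(\varphi_n,-i\varphi_{n-1})^{\mathsf T}$, up to a constant factor $1+o(1)$ in each entry. Multiplying out (Q2) and using $1-\xi^2=2i\xi\sqrt{1-x^2}$ gives
$$\varphi_n^2+\varphi_{n-1}^2\simeq\frac{2-2x\operatorname{Im}E}{\sqrt{1-x^2}},\qquad\varphi_n\varphi_{n-1}\simeq\frac{x-\operatorname{Im}E}{\sqrt{1-x^2}},\qquad\varphi_n^2-\varphi_{n-1}^2\simeq2\operatorname{Re}E,\tag{S3}$$
with errors $o(1)$ uniformly on compact subsets of $(-1,1)$.

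### C. Estimates on the equilibrium density

For an admissible potential there is $\ell_0\ge1$ such that $Q'(u)\ge cQ'(v)>0$ for $u\ge v\ge\ell_0$. For $\ell_0\le\ell\le\beta_n/2$, this and (Q1) give
$$t_n(\ell):=\int_\ell^{\beta_n}\frac{Q'(u)}u\,du\ \ge\ c\max\{Q'(\beta_n),\ Q'(\ell)\log(\beta_n/\ell)\}.\tag{S4}$$
In particular $t_n(2\ell)\asymp t_n(\ell)$ for $\ell\le\beta_n/4$.

**Lemma S1.** *(a) In a complex neighborhood of each point of $(0,1)$, $\psi_n$ converges uniformly to the Ullman density $\psi$. This density depends only on $p$, is positive on $(0,1)$, and vanishes at $1$.*

*(b) There are $\theta,\varrho>0$ such that $\sigma_n$ is analytic in the region $|\operatorname{Im}\lambda|<\theta(1+|\operatorname{Re}\lambda|)$, $|\lambda|<\varrho\beta_n$, where it satisfies*
$$\operatorname{Re}\sigma_n(\lambda)\asymp|\sigma_n(\lambda)|\asymp t_n(\ell),\qquad\ell=\ell_0+|\operatorname{Re}\lambda|.$$

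*Proof.* (a) Rescale Eq. (3) and apply (Q1). Dominated convergence applies because $Q'(\beta_nx)/Q'(\beta_n)$ is uniformly bounded on $[0,1]$.

(b) For small $\theta$, the function $Q'$ is analytic and $O(Q'(\ell))$ on a disk of radius $c\ell$ about $\lambda$. Split the integral in Eq. (3) at $u=K\ell$, and write
$$\frac{uQ'(u)-\lambda Q'(\lambda)}{u^2-\lambda^2}=\frac12\sum_\pm\frac{Q'(\pm u)-Q'(\lambda)}{\pm u-\lambda}.$$
For $u\le K\ell$, Cauchy's estimate bounds this by $C_KQ'(\ell)/\ell$. That range contributes $O_K(Q'(\ell))$ to $\sigma_n$.

For $u\ge K\ell$, the quotient equals $[1+O(1/K)]\,Q'(u)/u$. When $K$ is large and $\varrho$ is small, the real part and the modulus of this contribution are both comparable to $t_n(K\ell)=t_n(\ell)-O_K(Q'(\ell))$. By Eq. (S4), decreasing $\varrho$ makes the terms $O_K(Q'(\ell))$ an arbitrarily small fraction of $t_n(\ell)$. ∎

## S2. Comparison with the unperturbed problem

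In this section $f$ is bounded and locally Hölder. Write $(v_1,v_2)^\perp$ for the row vector $(-v_2,v_1)$.

**Lemma S2.** *The matrix $R=TT_0^{-1}$ satisfies*
$$R=I+\mathcal C[(m-1)\mathbf v\mathbf v_0^\perp],\qquad\mathbf v=R_+\mathbf v_0.\tag{S5}$$
*Moreover $\|\mathbf v\|_{L^2(\mathbb R)}\le C$, and $|T(z)|\le C_\delta/|\operatorname{Im}z|$ for $|z|\le1-\delta$.*

*Proof.* The factors involving $g$ cancel in $R$. The Plemelj formula and $\det T_0=1$ then give $R_+-R_-=(m-1)\mathbf v\mathbf v_0^\perp$, and $R\to I$ at infinity. This proves the first identity. The second is the first column of $T=RT_0$.

The extremal property of monic orthogonal polynomials gives $|\log(\eta_j/\eta_j^0)|\le\sup|f|$ for all $j$. Hence $\|\mathbf v\|_2^2=e^{-nl}\eta_n+4\pi^2e^{nl}/\eta_{n-1}$ is bounded, by (Q2). The density in Eq. (S5) is therefore bounded in $L^1$, and the last claim follows. ∎

Let $D$ be the Szegő function of $m$ on $[-1,1]$. It is analytic and nonzero off the interval, with $D_+D_-=m$, $D(\infty)>0$ and $|\log|D||\le\frac12\sup|f|$. The next lemma removes the need for any analysis at the endpoints.

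**Lemma S3.** *Every subsequence has a further subsequence along which $TD^{\sigma_3}$ converges locally uniformly off $\mathbb R$. If the limit $S$ satisfies $S_+=S_-J$ almost everywhere on $(-1,1)$, then $S=d^{\sigma_3}N$ for some $d>0$.*

*Proof.* Pass to a subsequence along which $D\to D_*$ and $(m-1)\mathbf v\mathbf v_0^\perp dx$ converges weakly to a finite measure $\mu$.

We have $\int_{\mathbb R}|\mathbf v_0|^2\to2\pi$. By Eq. (S3) and the rapid oscillation of $E$, compact subintervals of $(-1,1)$ capture all of this mass in the limit. By Cauchy-Schwarz, $\mu$ is supported in $[-1,1]$. Thus $S=(I+\mathcal C\mu)ND_*^{\sigma_3}$ is an analytic function of $\xi$ in the unit disk.

In the identity
$$\frac1{z-x}=\frac{2\xi}{1-\xi^2}\cdot\frac{1-\xi^2}{1-2x\xi+\xi^2},$$
the last factor has positive real part. Functions with positive real part lie in the Hardy space $H^r$ for every $r<1$ [19]. Hence $(1-\xi^2)^{1/2}S\in H^{1/3}$.

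The first column of $T$ is analytic off $[-1,1]$, with continuous boundary values of modulus $|\mathbf v|$. Its product with $(1-\xi^2)^{1/2}$ is therefore bounded in $H^2$. It follows that the first column of $(1-\xi^2)^{1/2}S$ is in $H^2$. By the jump relation, the second column has $L^2$ boundary values, so it is in $H^2$ by Smirnov's theorem [19].

Consequently $K(\xi)=(1-\xi^2)SN^{-1}$ is in $H^2$. Since $SN^{-1}$ has no jump, $K(\xi)=-\xi^2K(1/\xi)$ on the unit circle. Comparing Fourier coefficients gives $K=(1-\xi^2)K(0)$, and $K(0)=D_*(\infty)^{\sigma_3}$. ∎

To control values at a point $x_0$ of the real axis, we use
$$\|u\|_{x_0}=\sup_{r>0}\Big(\frac1{2r}\int_{|x-x_0|<r}|u|^2\Big)^{1/2},\qquad h[r]=\sup_{r<|x-x_0|\le2r}|h(x)|.$$
If $u$ is continuous then $|u(x_0)|\le\|u\|_{x_0}$. Sums over $r$ run over $2^{\mathbb Z}$.

**Lemma S4.** *With an absolute constant $C$, and for all $y$ including the boundary values $y=\pm0$,*
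$$\|\mathcal C[hu](\cdot+iy)\|_{x_0}\le C\|u\|_{x_0}\sum_rh[r]\min(1,r/|y|),\qquad\int\frac{|hu|\,dx}{|x-x_0|}\le C\|u\|_{x_0}\sum_rh[r].$$

*Proof.* Normalize $\|u\|_{x_0}=1$, and let $u_r$ be the restriction of $hu$ to $r<|x-x_0|\le2r$. Then $\|u_r\|_2\le Ch[r]\sqrt r$ and $\|u_r\|_1\le Ch[r]r$. The $L^1$ bound gives the second claim.

For averages over radii at least $r/2$, use the $L^2$ boundedness of $\mathcal C$. For $|x-x_0|<r/2$, use $|\mathcal Cu_r|\le C\|u_r\|_1/r$. Together these give $\|\mathcal Cu_r\|_{x_0}\le Ch[r]$. We also have $|\mathcal Cu_r|\le\|u_r\|_1/|y|$ everywhere. Summing over $r$ gives the first claim. ∎

## S3. $\bar\partial$ analysis: proof of sufficiency

### A. Extension of the perturbation

Fix an even smooth cutoff $\vartheta$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. We extend $f$ to a bounded continuous function $F$ on $\mathbb C$.

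For $f\in\mathcal A_\gamma$, interpolate a small multiple of $\gamma$ linearly between the points $0,1,2,4,\dots$. This gives a Lipschitz function $\tilde\gamma\asymp\gamma$ with $\tilde\gamma\le\gamma/2$. Set $F(\omega+iy)=f(\omega+iy)\,\vartheta(y/\tilde\gamma(|\omega|))$. Then $|\bar\partial F|\le C/\gamma$, and $\bar\partial F=0$ for $|y|<c\gamma$.

For $f\in C^s$, let $F(\cdot+iy)$ be the result of applying the Fourier multiplier $t\mapsto e^{-yt}\vartheta(yt)$ to $f$. Then $\bar\partial F$ corresponds to the multiplier $\frac i2te^{-yt}\vartheta'(yt)$. Its kernel is $1/y$ times a rescaled Schwartz function whose moments all vanish. Taylor's theorem gives $|\bar\partial F|\le C|y|^{s-1}$.

In both cases, for $\ell_0+|\omega|\asymp\ell$,
$$|\bar\partial F(\omega+iy)|\,e^{-t|y|}\le C\,\mathcal E(\ell,t)\,t\,k(ty),\qquad\mathcal E(\ell,t)=\begin{cases}e^{-ct\gamma(\ell)},&f\in\mathcal A_\gamma,\\t^{-s},&f\in C^s.\end{cases}\tag{S6}$$
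Here $k(y)=(1+|y|^{s-1})e^{-|y|/2}$, with $s=1$ in the analytic case. That case also requires $t\gamma(\ell)\ge c$, which holds below by Eq. (S4) and the hypothesis $\gamma Q'\to\infty$.

The function $k$ lies in $L^1$ and in some higher $L^r$. Hölder's inequality therefore gives
$$\sup_y\int tk(ty')\log\Big(2+\frac L{|y-y'|}\Big)dy'\le C\log(2+Lt).\tag{S7}$$

### B. Local removal of the jump

Fix $x_0\in(-1,1)$ and a small disk about it. By Lemma S1, $E$ continues analytically and $|E^{\pm1}|\le e^{-t|\operatorname{Im}\omega|}$ for $\pm\operatorname{Im}\omega>0$, in the following regions.

- If $x_0\ne0$, this holds on the whole disk, with $t=cQ'(\beta_n)$. We put $\Theta=1$.
- If $x_0=0$, it holds in the region of Lemma S1(b), with $t=ct_n(\ell)$. We put $\Theta=\vartheta\big(\operatorname{Im}\omega/[\theta(1+|\operatorname{Re}\omega|)]\big)$. After decreasing $c$, Eq. (S6) also holds with $\Theta$ in place of $F$.

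Let $X,Z$ be the columns of $TD^{\sigma_3}$. Set $\Lambda=\Theta E^{\pm1}D^2e^{-F}$ for $\pm\operatorname{Im}z>0$, and define
$$\Psi=\begin{cases}(X-\Lambda Z,\ Z),&\operatorname{Im}z>0,\\(-Z,\ X+\Lambda Z),&\operatorname{Im}z<0.\end{cases}$$
Eq. (S1) reads $X_+=X_-ED_+/D_-$ and $Z_+=X_-+Z_-E^{-1}D_-/D_+$. Since $D_+D_-=m$, the matrix $\Psi$ is continuous across the axis. It satisfies
$$|\bar\partial\Psi|\le|\bar\partial\Lambda|\,|\Psi|,\qquad|\Psi|\le C/|\operatorname{Im}z|,$$
where the second bound is Lemma S2.

Choose a smooth $\chi$, supported in the disk and equal to one near $x_0$, with $|\bar\partial\chi|\le C|\operatorname{Im}z|$. A function of the form $[\chi_1(x)+iy\chi_1'(x)]\chi_2(y)$ will do. Let $\mathcal Ku(z)=\frac1\pi\iint\frac{u(z')}{z-z'}d^2z'$. The Cauchy-Pompeiu formula gives
$$\chi\Psi=B_n+\mathcal K[\chi\bar\partial\Psi],\qquad B_n=\mathcal K[\Psi\bar\partial\chi].\tag{S8}$$
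Because $\Psi\bar\partial\chi$ is uniformly bounded, the $B_n$ are equicontinuous and bounded by $C/(1+|z|)$.

We measure functions on $\mathbb C$ by the supremum over horizontal lines of either the $L^2$ norm or the norm $\|\cdot\|_{x_n}$, where $x_n\to x_0$. Let $h_y(x)=|\bar\partial\Lambda(x+iy)|$ on the disk, and $h_y=0$ outside it. Note that
$$\mathcal Ku(x+iy)=-2i\int\mathcal C[u(\cdot+iy')]\big(x+i(y-y')\big)\,dy'.$$
Minkowski's inequality and Lemma S4 give $\|\mathcal K[\chi\bar\partial\Psi]\|\le C\,\Xi\,\|\chi\Psi\|$, where for the two norms $\Xi$ is respectively
$$\Xi_2=\int\sup_xh_{y}(x)\,dy,\qquad\Xi_{x_n}=\sup_y\int\sum_rh_{y'}[r]\min\Big(1,\frac r{|y-y'|}\Big)dy'.$$
For each $n$ the norm of $\chi\Psi$ is finite, by continuity. Eq. (S8) therefore shows that
$$\Xi\to0\quad\Longrightarrow\quad\|\chi\Psi-B_n\|\to0.\tag{S9}$$

**Lemma S5.** *If $\Xi_2\to0$ at every $x_0\neq0$, then (U1) holds. If in addition $\Xi_{x_n}\to0$ for a sequence $x_n\to x_0\in(-1,1)$, then $\beta_nG_n(\beta_nx_n+i0)\to2\xi(x_0)$.*

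*Proof.* It suffices to argue along subsequences with $TD^{\sigma_3}\to S$ and $\kappa_n\to\kappa\in(0,\infty)$. Off the axis $\Lambda\to0$. Thus $\Psi\to S$ above the axis and $\Psi\to SJ$ below it.

By Eq. (S9) and the Arzelà-Ascoli theorem, this limit agrees near each $x_0\ne0$ with a continuous function. Hence $S_+=S_-J$, and Lemma S3 gives $S=d^{\sigma_3}N$.

Eq. (S2) now gives $\beta_nG_n(\beta_nz)\to(2\pi d^2/\kappa)\,\xi(z)$ off the axis. These are Stieltjes transforms of probability measures whose second moments $b_{n+1}^2/\beta_n^2$ are bounded. The limit therefore has mass one, so $\kappa=\pi d^2$. This proves (U1), as explained in Sec. III.

Under the additional hypothesis, Eq. (S9) gives $\Psi(x_n)-B_n(x_n)\to0$. Every limit of $B_n$ equals $S$ just above $x_0$. Hence $Z_+(x_n)$ tends to the second column of $d^{\sigma_3}N_+(x_0)$, and Eq. (S2) finishes the proof. ∎

### C. Evaluating the thresholds

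Both quantities $\Xi$ are invariant under rescaling, so we compute them in the variable $\omega$. We use Eqs. (S6) and (S7), together with $\sum_{r\le L}\min(1,r/|y|)\le C\log(2+L/|y|)$.

For $x_0\neq0$, since $\beta_nQ'(\beta_n)\asymp n$,
$$\Xi_2\le C\mathcal E\big(\beta_n,cQ'(\beta_n)\big),\qquad\Xi_{x_n}\le C\mathcal E\big(\beta_n,cQ'(\beta_n)\big)\log n.$$
Lemma S5 then gives every sufficiency claim about (U1) and (U3) in Theorems 1 and 2.

For (U2), take $x_n=x_0=0$ and use Eq. (4). Treating $|\omega|\le2\ell_0$ separately from the remaining dyadic shells, we get
$$\Xi_0\le C\mathcal E\big(\ell_0,ct_n(\ell_0)\big)\log t_n(\ell_0)+C\sum_{j\ge1:\ \ell_j\ge\ell_0}\mathcal E\big(\ell_j,ct_n(\ell_j)\big),\qquad\ell_j=2^{-j}\beta_n.$$
The first term tends to zero because $t_n(\ell_0)\to\infty$. There are three cases for the sum.

- **$f\in\mathcal A_\gamma$ with $\gamma Q'\to\infty$.** By Eq. (S4), the $j$th term is at most $\exp[-cj\gamma(\ell_j)Q'(\ell_j)]$. It tends to zero for fixed $j$ and is bounded by $e^{-c'j}$, so the sum tends to zero.
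- **$f\in C^s$ with $p>1$.** There are $O(\log n)$ terms, each of size $O(n^{-c})$.
- **$f\in C^s$ with $p=1$.** Here $t_n(\ell_j)\asymp j\log^qn$, so the sum is at most $C(\log n)^{-qs}\sum_{j\le C\log n}j^{-s}$. This tends to zero when $q>0$ and $s(1+q)>1$.

This completes the proof of sufficiency. ∎

## S4. Resonant perturbations: proof of necessity

### A. Linear response

Fix $\delta>0$ and $x_0\in[0,1-2\delta]$, and let $\mathcal I=[-1+\delta,1-\delta]$.

**Lemma S6.** *Let $u=u_n$ be even, real and smooth, with*
$$u(x_0)=0,\qquad\sum_r(u1_{\mathcal I})[r]\le\epsilon,\qquad\sup_{\mathbb R\setminus\mathcal I}|u|\to0.$$
*For small $\epsilon$, the weight $e^uW_0$ satisfies*
$$\log\frac{2b_n}{\beta_n}=\frac1\pi\int_{\mathcal I}u\operatorname{Re}E\,dx+O(\epsilon^2)+o(1),\tag{S10}$$
$$\log|b_nG_n(\beta_nx_0+i0)|=-\frac1\pi\int_{\mathcal I}u\,\frac{\sqrt{1-x^2}\,\operatorname{Im}E}{x-x_0}\,dx+O(\epsilon^2)+o(1).\tag{S11}$$
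*The required smallness of $\epsilon$ and the constant in $O(\epsilon^2)$ depend on $\delta$ but not on $Q$.*

*Proof.* We first treat the norms. The difference $\Delta_j=P_j-P_j^0$ has degree less than $j$, so orthogonality gives
$$\int\Delta_j^2W=-\int(m-1)P_j^0\Delta_jW_0,\qquad\eta_j=\int(P_j^0)^2W-\int\Delta_j^2W.$$
The first identity implies $\int\Delta_j^2W\le C\epsilon^2\eta_j^0$. The second then gives
$$\log(\eta_j/\eta_j^0)=\frac1\pi\int u\varphi_j^2\,dx+O(\epsilon^2).\tag{S12}$$
Together with Eq. (S3), this proves Eq. (S10).

Next consider Eq. (S5). The density $(m-1)\mathbf v\mathbf v_0^\perp$ is $o(1)$ in $L^2$ on $1-\delta<|x|<1-\delta/2$, where $\mathbf v_0$ is bounded. It is $o(1)$ in $L^1$ beyond that set. These parts contribute $o(1)$ both to $R_+(x_0)$ and to $\|(R_+-I)1_{\mathcal I}\|_{x_0}$.

On $\mathcal I$ we have $|\mathbf v_0|\le C_\delta$. Lemma S4 and $\mathbf v=R_+\mathbf v_0$ give
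$$\|(\mathbf v-\mathbf v_0)1_{\mathcal I}\|_{x_0}\le C_\delta\,\epsilon\,\|\mathbf v1_{\mathcal I}\|_{x_0}+o(1).$$
For small $\epsilon$, the left side is therefore $O(\epsilon)+o(1)$. The second estimate of Lemma S4 now yields
$$R_+(x_0)=I+\frac1{2\pi i}\int_{\mathcal I}\frac{u\,\mathbf v_0\mathbf v_0^\perp}{x-x_0}\,dx+O(\epsilon^2)+o(1).$$

Up to $o(1)$, the second column of $T_{0+}(x_0)$ is proportional to $(i\xi_0,1)^{\mathsf T}$, where $\xi_0=\xi(x_0)$. To the same accuracy as above, applying $R_+(x_0)$ changes $\log(T_{12}/T_{22})$ by
$$-\frac1{2\pi\xi_0}\int_{\mathcal I}u\,\frac{(\varphi_n-\xi_0\varphi_{n-1})^2}{x-x_0}\,dx.$$
By Eq. (S2), $|b_nG_n|=2\pi e^{nl}(\eta_n\eta_{n-1})^{-1/2}|T_{12}/T_{22}|$, and this tends to one when $u=0$. Taking the real part and using Eq. (S12), the change in $\log|b_nG_n|$ is
$$-\frac1{2\pi}\int_{\mathcal I}u\,\frac{x(\varphi_n^2+\varphi_{n-1}^2)-2\varphi_n\varphi_{n-1}}{x-x_0}\,dx.$$
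By Eq. (S3), the numerator is $2\sqrt{1-x^2}\operatorname{Im}E+o(1)$. This proves Eq. (S11). ∎

### B. Trains of wave packets

Let $w=n^{-9/10}$ and $\zeta_k=kw$. Put $\nu_k=2\pi n\psi_n(\zeta_k)$ and $E(\zeta_k)=e^{i\phi_k}$. A *train* at level $n$ is the even entire function
$$u(z)=u^+(z)+u^+(-z),\qquad u^+(z)=A\sum_ke^{-(z-\zeta_k)^2/w^2}\sin\big(\phi_k+\nu_k(z-\zeta_k)\big).$$
We use two kinds.

- A **strong train** has $A=\epsilon$, target $x_0=0$, and all centers $\zeta_k\in[\frac13,\frac23]$. We also allow the version with $\cos$ in place of $\sin$.
- A **weak train** has $A=\epsilon/\log n$ and all centers with $n^{-1/2}\le\zeta_k-x_0\le n^{-1/4}$. Its target is either a point $x_0\in[\frac12,1)$ or, only when $p=1$, the point $x_0=0$.

Near every center, Lemma S1 and Cauchy's estimate give $c\le\psi_n\le C\log n$ and $|\psi_n'|\le C\sqrt n\log n$. Directly from the definition,
$$|u(x+iy)|\le A\sum_{k,\pm}\exp\Big(\nu_k|y|+\frac{y^2-(x\mp\zeta_k)^2}{w^2}\Big).\tag{S13}$$

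Call $\frac12\min_k\zeta_k\le|x|\le2$ the *range* of the train. Suppose $x$ is outside the range and $|y|\le C/\beta_n+|x|/4$. Then $|y|\le\frac23|x\mp\zeta_k|$ and $|x\mp\zeta_k|\ge\frac12n^{-1/2}$. Eq. (S13) gives
$$|u(x+iy)|\le e^{-\sqrt n}.\tag{S14}$$
On the real axis outside the range, the same bound holds for each fixed derivative. It also holds for real $x$ with $|x-x_0|\le\frac12n^{-1/2}$.

**Lemma S7.** *There are $\epsilon_0,c_0>0$, depending only on the target, such that the following holds for $0<\epsilon\le\epsilon_0$ and large $n$. A sine train gives*
$$\log|b_nG_n(\beta_nx_0+i0)|\le-c_0\epsilon,$$
*and a strong cosine train gives $\log(2b_n/\beta_n)\ge c_0\epsilon$.*

*Proof.* Subtract the constant $u(x_0)=O(e^{-\sqrt n})$, which changes neither $b_n$ nor $G_n$. For a strong train, $O(1)$ dyadic shells have $u[r]\le C\epsilon$. For a weak train, $O(\log n)$ shells have $u[r]\le C\epsilon/\log n$. The remaining shells lie near $x_0$ and have $u[r]\le2re^{-\sqrt n}$. Lemma S6 therefore applies, for small $\delta$, with $C\epsilon$ in place of $\epsilon$.

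The $k$th packet is smaller than any power of $1/n$ outside $|x-\zeta_k|\le w\log n$. Inside that window,
$$\arg E(x)=\phi_k+\nu_k(x-\zeta_k)+O(n^{3/2}w^2\log^3n),$$
and the error tends to zero. We also have $\nu_kw\to\infty$ and $w\log n=o(\zeta_k-x_0)$. Evaluating the Gaussian integrals, and using that $\operatorname{Im}E$ is odd, the integral in Eq. (S11) equals
$$\frac{\sqrt\pi}2Aw\sum_k\sqrt{1-\zeta_k^2}\,\Big(\frac1{\zeta_k-x_0}+\frac1{\zeta_k+x_0}\Big)+o(1).$$
This is at least $c\epsilon$ for both kinds of train. In the weak case we use $w\sum_k(\zeta_k-x_0)^{-1}\sim\frac14\log n$.

For the cosine train, the integral in Eq. (S10) is similarly $\sqrt\pi\,\epsilon/3+o(1)$. For small $\epsilon$, these terms dominate the error $O(\epsilon^2)$. ∎

### C. Size of the trains

Write $f_n(\omega)=u(\omega/\beta_n)$ and $\nu=\max_k\nu_k$. Whenever a condition in Theorem 1 or 2 fails, we show that suitable trains are bounded in the corresponding class for infinitely many even $n$.

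**Analytic classes.** We use only trains whose centers are at least $\frac13$. Outside the range, Eq. (S14) applies. Inside it, the doubling property and (Q1) give $n|y|\le C\gamma(\beta_n)Q'(\beta_n)$.

- If $\gamma Q'\not\to\infty$, then $n|y|\le C$ for infinitely many even $n$. Eq. (S13) bounds the strong trains by $C\epsilon$.
- If $\gamma Q'/\log\log\omega\not\to\infty$, then $n|y|\le\Gamma\log\log n$ for infinitely many even $n$, with $\Gamma$ independent of the target. Choose $x_0$ so close to $1$ that $2\pi\Gamma\psi(x_0)<1$. The weak train then has $e^{\nu|y|}\le\log n$ and $|y|\le w$, so Eq. (S13) bounds it by $C\epsilon$.

**Hölder classes, $p=1$.** Since $1/w\le\nu$, we have $|f_n^{(j)}|\le C_jA(\nu/\beta_n)^j$ on $\mathbb R$. Interpolating gives $\|f_n\|_{C^s}\le CA(\nu/\beta_n)^s$.

- If $q=0$, strong trains have $\nu/\beta_n\le C$ and are bounded in $C^s$.
- If $sq\le1$, weak trains with $x_0=\frac12$ have $\nu/\beta_n\le C\log^qn$ and are bounded in $C^s$.
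- If $s(1+q)\le1$, weak trains with $x_0=0$ have $\nu/\beta_n\le C\log^{1+q}n$ and are bounded in $C^s$.

### D. Combining the trains

A train is entire and has Gaussian decay in a narrow cone. Subtracting finitely many trains from $Q$ therefore gives another admissible potential with the same $p$ and $q$. By (Q1) and Eq. (3), its bandwidth and its density at the packet centers are asymptotic to those of $Q$. The bounds of Secs. S4 B and C thus hold for the new potential with the same constants, once $n$ is large enough.

Fix a small $\epsilon$ and choose even levels $n_1<n_1'<n_2<n_2'<\cdots$ inductively, as follows.

1. Build a train $f^{[j]}$ at level $n_j$ for the potential $Q-f^{[1]}-\dots-f^{[j-1]}$. Take $n_j$ among the levels of Sec. S4 C, and large enough for Lemma S7 to apply. Require also that its bandwidth be within a factor $1+1/j$ of $\beta_{n_j}$, and that its range lie far beyond all earlier ranges in the variable $\omega$.
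2. The potential including $f^{[j]}$ is admissible. By (Q2), choose $n_j'$ so that $2b_n/\beta_n$ and $|b_nG_n(i0)|$ are within $1/j$ of one at $n=n_j'$.
3. Take all later levels so large that the later trains together change the quantities in steps 1 and 2 by less than $\min(c_0\epsilon/10,\,1/j)$.

Step 3 is possible for the following reason. The sum of the later trains is bounded by $C\epsilon$ on $\mathbb R$. By Eq. (S14), it can be made arbitrarily small on any given disk in the $\omega$ plane. The finitely many moments and Cauchy transforms entering Eq. (1) depend continuously on such a perturbation.

Let $f=\sum_jf^{[j]}$. By Eq. (S14), $f$ is entire. The ranges are far apart, so $|f|\le C\epsilon$ on $\mathbb R$, and $f$ lies in the class considered in Sec. S4 C. At the levels $n_j$:

- strong cosine trains violate (U1);
- sine trains with $x_0=0$ violate (U2), by Eq. (4);
- weak trains with $x_0>0$ violate (U3), by the last remark of Sec. III.

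This proves necessity in Theorems 1 and 2. The levels $n_j'$ show in addition that the violated sequence in (U1) or (U2) has no limit. ∎

### E. Proof of Theorem 3

Here $\beta_n\sim2\alpha n$. On any fixed horizontal strip, Eq. (S13) bounds a train with centers at least $\frac13$ by $CA$, and Eq. (S14) applies outside its range. For part (a), alternate strong sine and cosine trains. For part (b), use weak trains with $x_0=\frac12$. For part (c), use weak trains with $x_0=0$, which are uniformly Lipschitz by the last case of Sec. S4 C.

It remains to check the positive claims in (b) and (c). In these cases the amplitudes tend to zero. Given $\eta\in(0,\frac12)$, some partial sum therefore defines an admissible spectral function $\tilde\Phi$ with $|\Phi/\tilde\Phi-1|\le\eta$ on all of $\mathbb R$. The extremal property gives $b_n/\tilde b_n=1+O(\eta)$ for every $n$. Since $\eta$ is arbitrary, $b_n\sim\alpha n$.

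For the kernels $K_n(\omega,\omega')=\sum_{j<n}p_j(\omega)p_j(\omega')$ we use a comparison in the spirit of Ref. [16]. In the orthonormal polynomial basis of $\tilde\Phi$, the Gram matrix of $\Phi$ is within $\eta$ of the identity in operator norm. Hence
$$|K_n(\omega,\omega')-\tilde K_n(\omega,\omega')|\le2\eta\,\big[\tilde K_n(\omega,\omega)\tilde K_n(\omega',\omega')\big]^{1/2}.$$
By Theorem 4 of Ref. [1], the weighted kernel of $\tilde\Phi$, rescaled by the local density, converges in the bulk to $\sin[\pi(u-v)]/[\pi(u-v)]$. That density is asymptotic to $\sigma_n(\beta_nx)$ by Lemma S1(a). Letting $\eta\to0$ gives the same limit for $\Phi$. ∎
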